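# Tight iteration bounds for the Nyström-enhanced RSAV method and the role of the energy shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the Nyström-enhanced relaxed scalar auxiliary variable method (N-RSAV) of Sagawa, Furihata, and Miyatake can gain from an effectively low-rank Hessian. The objective on $\mathbb R^d$ is a low-rank convex quadratic of arbitrary size plus a function with curvature in $[\mu,\beta]$, and the method samples $m\le d/600$ Hessian columns. Let $\chi=\beta d/(\mu m)$, and let $\delta>0$ be the minimum of the shifted objective that defines the auxiliary variable.

If $\delta\ge8\varepsilon$, then $\Omega(\chi\log(F/\varepsilon))$ iterations are needed to make the last iterate $\varepsilon$-accurate from all starting points with objective gap at most $F$. This holds for every step size and relaxation parameter, on one quadratic with a single outlying eigenvalue. The bound is attained when the sampled coordinates embed the outlier subspace.

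The condition on the shift is essential. Under the same sampling condition and for $\delta\le\varepsilon/2$, the unmodified method can be tuned to run faster by a factor of order $\min\{(\varepsilon/\delta)^{1/2},(d/m)^{1/2},\chi^{1/3}\}$, up to a logarithm. We also prove weaker lower bounds for a fixed starting point and for generic starting points.

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be smooth, with minimum value $f_*$. Scalar auxiliary variable (SAV) methods [4] and their relaxed versions (RSAV) [2, 3] approach the problem
$$\min_{\theta\in\mathbb R^d}f(\theta)$$
by discretizing the gradient flow together with a scalar $r\approx\sqrt{f+C}$. The modified energy $r^2$ decreases for every step size $\Delta t$. The shift $C$ is required only to satisfy $\delta:=f_*+C>0$.

Sagawa, Furihata, and Miyatake [1] take the linear operator of RSAV to be a Nyström approximation built from $m$ Hessian columns. Their method, N-RSAV, and its variant with Hessian reuse, AN-RSAV, perform well on problems with a few large Hessian eigenvalues. Their analysis, however, needs $\Delta t\le1/L$ for an $L$-smooth function. With Polyak–Łojasiewicz constant $\mu$, it gives a contraction factor no smaller than $1-\mu/L$, so it shows no gain over gradient descent. Related analyses [5, 6, 7] also give sufficient conditions for convergence. We know of no earlier lower bound for N-RSAV.

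We ask how far the rate in [1] can be improved on the problems for which the method was designed. Suppose that all but $k$ Hessian eigenvalues lie in $[\mu,\beta]$, in the sense of subsection 2.2, and put
$$\chi:=\frac{\beta}{\mu}\cdot\frac dm .$$
Our results are listed below. The lower bounds hold for $d\ge600m$, and the upper bounds assume the sampling condition (2.7).

1. **The best uniform contraction factor is $1-\Theta(1/\chi)$.** It is independent of $L$, but it deteriorates linearly with $d/m$ even for $k=1$. If $\delta\ge8\varepsilon$, the worst-case number of iterations for an $\varepsilon$-accurate last iterate is $\Theta(\chi\log(F/\varepsilon))$ (Corollary 3.5 and Theorem 4.3(i)).
2. **This barrier can be broken by an unbounded factor only if $\delta/\varepsilon\to0$, and then it can.** For small shifts the auxiliary variable permits steps at which the minimizer is linearly unstable. This yields a speed-up polynomial in $\varepsilon/\delta$, up to a cap that depends on $d/m$ and $\chi$ (Corollary 4.4).
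3. **Slow convergence is not only a transient effect.** For each $\Delta t\le1/(4\mu)$, some quadratic and some fixed starting point have rate $1-O(m/d)$ at all times (Theorem 3.6). On one fixed quadratic, from a generic starting point and for all but countably many step sizes, the asymptotic rate is almost surely no better than $1-O(\frac\mu\beta\sqrt{m/d})$ (Theorem 3.7).

The factor $d/m$ is familiar from matrix approximation. Gittens [8] bounded the spectral error of column Nyström approximation by $O(\beta d/m)$, and Wang and Zhang [9] proved lower bounds using a multiple of the identity plus a constant matrix. We borrow that matrix.

A large approximation error does not by itself imply slow optimization. The condition number bound in [10] is only an upper bound, and Balabanov et al. [11] obtain condition numbers of order $(\beta/\mu)\sqrt{d/m}$ by deflating a Gaussian sketch of size $m$. Moreover, N-RSAV resamples its columns and adapts its effective step size. Our lower bounds therefore analyze the nonlinear iteration itself.

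Section 2 recalls the method and defines the problem class. Section 3 proves the lower bounds, section 4 proves the upper bounds, and section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $e_i$ for the standard basis vectors. For $S\subset[d]=\{1,\dots,d\}$, the coordinate projection onto $S$ is $I_S$.

## 2. Preliminaries: the N-RSAV method and the problem class

### 2.1. The scheme

For $H\succ0$ and $|S|=m$, the Nyström approximation is $\tilde H_S=H_{:,S}H_{S,S}^{-1}H_{S,:}$. The eigenvalue truncation of [1] is inactive in this case. We use the standard facts
$$x^\top\tilde H_Sx=\max_{y=I_Sy}\,(2x^\top Hy-y^\top Hy),\qquad 0\preceq\tilde H_S\preceq H.\tag{2.1}$$

Let $\tilde H_n$ be the Nyström Hessian used at step $n$, and let $S_n$ be its index set. N-RSAV draws $S_n$ uniformly at every step. AN-RSAV decides from the past whether to draw again or to keep $\tilde H_{n-1}$. Set $A_n=I+\Delta t\tilde H_n$, $g_n=\sqrt{f(\theta_n)+C}$, $r_0=g_0$, and
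$$P_n=\Delta t\,\nabla f(\theta_n)^\top A_n^{-1}\nabla f(\theta_n),\quad u_n=\frac{P_n}{2g_n^2},\quad \tau_n=\frac{r_n}{g_n},\quad \alpha_n=\frac{\tau_n}{1+u_n}.$$
The update is
$$\theta_{n+1}=\theta_n-\alpha_n\Delta t\,A_n^{-1}\nabla f(\theta_n).\tag{2.2}$$

To define $r_{n+1}$, let $\tilde r_{n+1}=r_n/(1+u_n)$ and $G_n=2\tilde r_{n+1}(r_n-\tilde r_{n+1})=\alpha_n^2P_n$. Fix a relaxation parameter $\eta\in[0,1)$. Then $r_{n+1}$ is the point between $\tilde r_{n+1}$ and $g_{n+1}$ that is closest to $g_{n+1}$ subject to
$$r_{n+1}^2\le\tilde r_{n+1}^2+(\tilde r_{n+1}-r_n)^2+\eta G_n .$$
This is the condition stated in [1, 2]. (The expanded coefficient $c$ printed in [1] omits the second square. We follow the condition itself, as [2] does.)

The right-hand side equals $r_n^2-(1-\eta)G_n$ and is at least $\tilde r_{n+1}^2$. Hence
$$r_{n+1}^2=\min\{g_{n+1}^2,\ r_n^2-(1-\eta)\alpha_n^2P_n\},\qquad \alpha_n^2P_n=\frac{2u_n}{(1+u_n)^2}\,r_n^2.\tag{2.3}$$
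Thus $r_n$ is positive and nonincreasing, and $0<\alpha_n\le\tau_n\le1$. Since $g_n^2\ge\delta$, induction also gives
$$r_n^2\ge\delta-\sum_{j<n}\alpha_j^2P_j.\tag{2.4}$$

### 2.2. Objectives with an effectively low-rank Hessian

Fix $0<\mu\le\beta$. We study twice continuously differentiable functions
$$f(\theta)=\tfrac12\theta^\top H_1\theta+\psi(\theta),\qquad \mu I\preceq\nabla^2\psi\preceq\beta I,\tag{2.5}$$
where
$$H_1\succeq0,\qquad \operatorname{range}H_1\subset\operatorname{range}U,\qquad U\in\mathbb R^{d\times k},\quad U^\top U=I.\tag{2.6}$$
The norm of $H_1$ is unrestricted. The class contains every quadratic whose eigenvalues are at least $\mu$, with at most $k$ of them above $\beta$.

We call an index set $S$ *good* if
$$U^\top I_SU\succeq\frac m{2d}I.\tag{2.7}$$
Let $\nu=\frac dk\max_i\|U^\top e_i\|^2$ be the coherence of $U$. By [8, Lemma 1], a uniformly drawn $S$ is good with probability at least $1-k\exp(-m/(8\nu k))$. So the first $N$ index sets are all good with probability at least $1-\pi_0$ once $m\ge8\nu k\log(kN/\pi_0)$.

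## 3. Lower bounds

### 3.1. The hard quadratics

For $d'\in\{d-1,d\}$ and $\lambda\ge\beta$, let
$$f(\theta)=\tfrac12\theta^\top H\theta,\quad H=\operatorname{diag}(\beta I_{d'},\mu I_{d-d'})+(\lambda-\beta)vv^\top,\quad v=\frac{e_1+\dots+e_{d'}}{\sqrt{d'}}.\tag{3.1}$$
This function has the form (2.5) with $k=1$, $U=v$ and $f_*=0$. If $m\ge2$ or $d'=d$, every index set is good, so unlucky sampling plays no part in what follows. Except in subsection 3.3, we take $d'=d-1$ and write
$$\rho:=(d-1-m)/m\ \ge\ d/m-2 .$$

In the variable $x_n=H^{1/2}\theta_n$ we have $f(\theta_n)=\|x_n\|^2/2$ and
$$x_{n+1}=(I-\alpha_nM_{S_n})x_n,\qquad P_n=x_n^\top M_{S_n}x_n,$$
where
$$M_S:=\Delta t\,H^{1/2}(I+\Delta t\tilde H_S)^{-1}H^{1/2}.$$
Write $x_n=a_nv+y_n$ with $y_n\perp v$. Put $\Pi=I-vv^\top$ and $z_S=v^\top M_Sv$.

**Lemma 3.1.** *Let $p=\|I_Sv\|^2$ and $D=\lambda p+\beta(1-p)(1+\Delta t\beta)$. Then $y^\top M_Sy\le\Delta t\beta\|y\|^2$ for $y\perp v$, and*
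$$\frac1{z_S}=\frac1{\Delta t\lambda}+\frac{\lambda p}D,\qquad \|\Pi M_Sv\|\le\Delta t\sqrt{\lambda\beta}\;\frac{\Delta t\lambda\beta\sqrt p}{D}.\tag{3.2}$$
*In particular, for $d'=d-1$,*
$$\frac1{z_S}\le\frac1{\Delta t\lambda}+\frac{\lambda}{\beta\rho(1+\Delta t\beta)}.\tag{3.3}$$

*Proof.* The first claim follows from $M_S\preceq\Delta tH$. If $p=0$, then $\tilde H_Sv=0$ and (3.2) is immediate.

Otherwise let $s$ be the normalized indicator of $S\cap[d']$, and let $h=Hs$. Complete $s$ to an orthogonal basis of the vectors supported on $S$, using zero-sum vectors on $S\cap[d']$ and, if needed, $e_d$. The added vectors are eigenvectors of $H$ orthogonal to $s$ and $v$. Therefore $\tilde H_S$ acts on $\operatorname{span}\{s,v\}$ as $hh^\top/(s^\top Hs)$.

We have $v^\top h=\lambda\sqrt p$, $\|\Pi h\|=\beta\sqrt{1-p}$ and $s^\top Hs=\lambda p+\beta(1-p)$. The Sherman–Morrison formula gives
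$$(I+\Delta t\tilde H_S)^{-1}v=v-\frac{\Delta t\lambda\sqrt p}{D+\Delta t\lambda^2p}\,h .$$
Taking components along and orthogonal to $v$ yields (3.2). Finally, $p/(1-p)\le1/\rho$ gives (3.3). ∎

The next lemma is an invariant-cone estimate of the kind used in hyperbolic dynamics. It holds in any dimension. Let $\mathcal K=\{av+y:\ y\perp v,\ \|y\|\le|a|\}$.

**Lemma 3.2.** *Let $M\succeq0$ and $z=v^\top Mv$, and suppose that $y^\top My\le\frac z9\|y\|^2$ for $y\perp v$. Let $x=av+y\in\mathcal K$. Then $x^\top Mx\le2za^2$. If $\alpha z\ge6$, then $x^+=(I-\alpha M)x$ lies in $\mathcal K$, and*
$$|v^\top x^+|\ge\tfrac12\alpha z|a|\ge3|a|.$$

*Proof.* The Cauchy–Schwarz inequality for $M$ gives $\|\Pi Mv\|\le z/3$ and $x^\top Mx\le(4/3)^2za^2$. With $t=\alpha z\ge6$,
$$|v^\top x^+|\ge(t-1-t/3)|a|\ge\tfrac t2|a|,\qquad \|\Pi x^+\|\le(\max\{1,t/9\}+t/3)|a|\le\tfrac t2|a|.\qquad∎$$

We next show that the auxiliary variable cannot stop this growth until the objective is of order $\delta$. Write $z_n=z_{S_n}$.

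**Lemma 3.3.** *Suppose that $z_S\ge\max\{8,9\Delta t\beta\}$ for all $S$, that $x_0=a_0v$, and that $a_j^2\le\delta/32$ for all $j\le n$. Then, for $j\le n$, we have $x_{j+1}\in\mathcal K$ and*
$$\tau_j^2\ge0.93,\qquad \alpha_jz_j\ge\frac{\tau_j}{1/z_j+a_j^2/\delta}\ge6,\qquad |a_{j+1}|\ge\tfrac12\alpha_jz_j|a_j|.\tag{3.4}$$

*Proof.* Assume the claims for all indices $i<j$. By Lemma 3.2,
$$\alpha_i^2P_i\le\frac{2(\alpha_iz_i)^2a_i^2}{z_i}\le\frac{8a_{i+1}^2}{z_i}\le a_{i+1}^2 .$$
The numbers $a_i^2$ grow by a factor of at least $9$ per step. Hence (2.4) gives $r_j^2\ge\delta-\frac98a_j^2\ge\frac{247}{256}\delta$.

Since $x_j\in\mathcal K$, we have $g_j^2\le\delta+a_j^2\le\frac{264}{256}\delta$, so $\tau_j^2\ge0.93$. We also have $u_j\le z_ja_j^2/\delta$. Therefore
$$\alpha_jz_j\ge\frac{\tau_j}{1/z_j+a_j^2/\delta}\ge6.4\,\tau_j\ge6 .$$
Lemma 3.2 completes the induction. ∎

### 3.2. A lower bound for all parameter choices

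**Theorem 3.4.** *Let $\Lambda\ge8$ and $d\ge9\Lambda^2m$. Take (3.1) with $d'=d-1$ and $\lambda=\beta\rho/(2\Lambda)$, and set $\Delta t_*=4\Lambda^2/(\beta\rho)$. The following statements hold for all $\delta>0$, $\eta\in[0,1)$ and $N\ge1$.*

*(i) If $\Delta t\le\Delta t_*$ and $\theta_0$ is a multiple of $e_d$, then for every choice of index sets,*
$$f(\theta_n)\ge(1-\mu\Delta t_*)^{2n}f(\theta_0)\quad\text{for all }n.$$

*(ii) If $\Delta t>\Delta t_*$ and $0<\varepsilon\le\Lambda\delta/64$, then for every prescribed sequence of index sets there is a $\theta_0$ with $f(\theta_0)\le\varepsilon<f(\theta_N)$.*

*(iii) If $\Delta t>\Delta t_*$ and $\theta_0$ is a sufficiently small nonzero multiple of $v$, then for every choice of index sets, adaptive or not, $f(\theta_n)\ge9^nf(\theta_0)$ for $n\le N$, and $f(\theta_n)>\delta/64$ for some $n>N$.*

*Proof.* We have $\rho\ge8\Lambda^2$. Hence $\lambda\ge4\Lambda\beta$ and $\mu\Delta t_*\le1/2$.

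*Proof of (i).* The vector $e_d$ is an eigenvector of every $M_S$, with eigenvalue in $(0,\mu\Delta t]$. Each step therefore multiplies $\theta_n$ by a number in $[1-\mu\Delta t_*,1]$.

For the other two parts, note that $\Delta t\lambda>2\Lambda$. By (3.3),
$$\frac1{z_S}\le\frac1\Lambda,\qquad \frac{\Delta t\beta}{z_S}\le\frac\beta\lambda+\frac\lambda{\beta\rho}\le\frac3{4\Lambda}<\frac19 .$$
So Lemma 3.3 applies.

*Proof of (ii).* Let $b^2=\min\{2\varepsilon,\ \delta/(4z_{N-1})\}$ with $b>0$. This number does not depend on $\theta_0$, and $b^2\le\delta/32$.

For $x_0=tv$, the quantity $\max_{j<N}|a_j|$ is continuous in $t\ge0$, vanishes at $t=0$, and is at least $t$. Choose $t$ so that it equals $b$. By Lemma 3.3 the $|a_j|$ increase. Thus $|a_{N-1}|=b$ and $f(\theta_0)\le b^2/2\le\varepsilon$.

If $b^2=2\varepsilon$, then $f(\theta_N)\ge9b^2/2>\varepsilon$. Otherwise (3.4) gives $\alpha_{N-1}z_{N-1}\ge0.8\,\tau_{N-1}z_{N-1}$, and
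$$f(\theta_N)\ge\frac{(\alpha_{N-1}z_{N-1})^2b^2}8\ge\frac{0.64\cdot0.93}{32}\,z_{N-1}\delta>\frac{\Lambda\delta}{64}\ge\varepsilon .$$

*Proof of (iii).* We always have $\|x_{n+1}\|\le(1+\Delta t\lambda)\|x_n\|$. Take $a_0\neq0$ with $(1+\Delta t\lambda)^{2N}a_0^2\le\delta/32$. By Lemma 3.3, $|a_n|$ at least triples at each step until $a_n^2>\delta/32$. This happens at a finite time, which is later than $N$. Both claims follow from $f(\theta_n)\ge a_n^2/2$. ∎

**Corollary 3.5.** *Let $\Delta t>0$, $\delta>0$ and $\eta\in[0,1)$ be arbitrary, and let $f$ be the quadratic of Theorem 3.4 for the value of $\Lambda$ given below.*

*(a) Let $0<\varepsilon<F$, $\Lambda=\max\{8,64\varepsilon/\delta\}$ and $d\ge9\Lambda^2m$. Suppose that, for some sequence of index sets, $f(\theta_N)\le\varepsilon$ whenever $f(\theta_0)\le F$. Then*
$$N\ge\frac{\chi}{13\Lambda^2}\log\frac F\varepsilon.\tag{3.5}$$

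*(b) Let $0<\varepsilon<F$, $\delta\ge64\varepsilon$, $\Lambda=8$ and $d\ge576m$. Suppose that for each $\theta_0$ with $f(\theta_0)\le F$, some choice of index sets gives $f(\theta_n)\le\varepsilon$ for all $n\ge N$. Then (3.5) holds.*

*(c) Let $\Lambda=8$, $d\ge576m$ and $K,q>0$. Suppose that for each $\theta_0$ and $n$, some choice of index sets gives $\min_{j\le n}f(\theta_j)\le Kq^nf(\theta_0)$. Then $q\ge1-514/\chi$.*

*Proof.* For (a) and (b), parts (ii) and (iii) of Theorem 3.4, respectively, force $\Delta t\le\Delta t_*$. Apply part (i) with $f(\theta_0)=F$. Since $-2\log(1-t)\le3t$ on $[0,1/2]$, we get $N\ge\log(F/\varepsilon)/(3\mu\Delta t_*)$. Together with $\rho\ge\frac{574}{576}\frac dm$, this gives (3.5).

For (c), if $\Delta t>\Delta t_*$, part (iii) gives $Kq^N\ge1$ for all $N$, so $q\ge1$. Otherwise part (i) gives $q\ge1-2\mu\Delta t_*\ge1-514/\chi$. ∎

Parts (b) and (c) cover AN-RSAV and every other rule for selecting or reusing columns. For $\Lambda=8$, the condition number of $H$ is at most $\chi/16$. On this problem N-RSAV therefore improves the uniform rate of gradient descent by at most a constant factor.

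### 3.3. A lower bound at all times from a fixed starting point

For large steps, Theorem 3.4 uses starting points that depend on $N$. We now fix the starting point and instead let the quadratic depend on $\Delta t$. The idea is to put the outlier just inside the stability region, where the auxiliary variable hardly reacts.

**Theorem 3.6.** *Let $d\ge600m$ and $0<\Delta t\le1/(4\mu)$. There is a quadratic of the form (2.5), with $k=1$, $f_*=0$ and every index set good, that has the following property. For all $\delta>0$ and $\eta\in[0,1)$, there is a $\theta_0$ with $f(\theta_0)=\frac\delta2(m/d)^2$ such that, for every choice of index sets,*
$$f(\theta_n)\ge(1-300\,m/d)^{2n}f(\theta_0)\quad\text{for all }n .$$

*Proof.* Use (3.1) with $d'=d$ and with $\beta$ replaced by $\beta'=\min\{\beta,1/(4\Delta t)\}\in[\mu,\beta]$. Then $p=m/d$ for every $S$, so $z=z_S$ is independent of $S$. Put $\gamma=\Delta t\beta'\le1/4$ and $x_0=p\sqrt\delta\,v$.

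If $\gamma<300p$, take $\lambda=\beta'$. Then $M_S\preceq\gamma I$, and the claim follows. From now on assume $\gamma\ge300p$.

*Step 1: choice of $\lambda$.* We have $D\ge\beta'(1-p)(1+\gamma)\ge\beta'$. By (3.2),
$$\frac1{\Delta t\lambda}\le\frac1z\le\frac1{\Delta t\lambda}+\frac{\Delta t\lambda}{300}.$$
By continuity, some $\lambda$ with $1\le\Delta t\lambda\le5/2$ gives $z=2-40p$. For this $\lambda$, (3.2) gives $\|\Pi M_Sv\|\le4\sqrt{\gamma p}$. Since $0\preceq\tilde H_S\preceq H$, the compression of $M_S$ to $v^\perp$ has spectrum in $[\gamma/(1+\gamma),\gamma]\subset[0.8\gamma,\gamma]$.

*Step 2: induction.* Let $\omega=8\sqrt{p/\gamma}<1$. We claim that, for all $n$,
$$\|y_n\|\le\omega|a_n|,\qquad (1-74p)|a_n|\le|a_{n+1}|\le(1-8p)|a_n| .$$
Assume the first inequality up to index $n$ and the second up to index $n-1$. Then $P_j\le\frac52\|x_j\|^2\le5a_j^2$ for $j\le n$. Summing a geometric series in (2.4) gives $r_n^2\ge\delta(1-5p/8)$. Also $g_n^2\le\delta(1+p^2)$ and $u_n\le\frac52p^2$. Hence
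$$\alpha_n\ge\frac{\tau_n^2}{1+u_n}\ge1-\tfrac58p-\tfrac72p^2\ge1-p .$$

It follows that $\alpha_nz-1\in[1-42p,\,1-40p]$. Moreover, $|v^\top M_{S_n}y_n|\le32p|a_n|$. These two estimates give the bounds on $|a_{n+1}|$. Finally,
$$\|y_{n+1}\|\le\bigl(1-\tfrac34\gamma\bigr)\omega|a_n|+4\sqrt{\gamma p}\,|a_n|=\bigl(1-\tfrac\gamma4\bigr)\omega|a_n|\le\omega|a_{n+1}| .$$
This proves the claim, and the theorem follows from $f(\theta_n)\ge a_n^2/2$. ∎

So for a fixed shift and any step size up to $1/(4\mu)$, even the best iterate needs $\Omega(\frac dm\log\frac1\varepsilon)$ steps in the worst case as $\varepsilon\to0$.

### 3.4. A lower bound from generic starting points

One might hope that, from a typical starting point, the decrease of $r_n$ finds an effective step size with a dimension-free rate. The next theorem rules this out.

**Theorem 3.7.** *Let $d\ge600m$, and take (3.1) with $d'=d-1$ and $\lambda=\beta\sqrt\rho$. Fix $\delta>0$, $\eta\in[0,1)$, and $\theta_0$ with $v^\top\theta_0\ne0$ and $e_d^\top\theta_0\ne0$. For all $\Delta t>0$ outside a countable set, both N-RSAV and AN-RSAV satisfy*
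$$\limsup_{n\to\infty}f(\theta_n)^{1/n}\ge\Bigl(1-\frac{12\mu}{\beta\sqrt\rho}\Bigr)^2\quad\text{almost surely}.$$

*Proof.* By (3.3), $z_S\ge\Delta t\lambda/2\ge9\Delta t\beta$. Each $M_S$ is block diagonal. Let $M_S'$ and $x_n'$ denote the parts on the first $d-1$ coordinates.

By interlacing, $M'_S$ has a simple largest eigenvalue $\sigma_S\ge z_S$, and its other eigenvalues are at most $z_S/9$. Let $\phi_S$ be a unit eigenvector for $\sigma_S$. Projecting the eigenvalue equation onto $v^\perp$ gives $\|\Pi\phi_S\|\le\frac38|v^\top\phi_S|$. We choose the sign so that $v^\top\phi_S>0$.

Put $\alpha_*=12/(\lambda\Delta t)$. If $\alpha\ge\alpha_*$, then $\alpha z_S\ge6$, and every other eigenvalue $\sigma$ of $M_S'$ satisfies
$$|1-\alpha\sigma_S|\ge5\max\{1,|1-\alpha\sigma|\}.\tag{3.6}$$

*Step 1: the exceptional step sizes.* Fix $n$, index sets $S_0,\dots,S_{n-1},S$, and one branch of the minimum in (2.3) at each of the first $n$ steps. Both branches are positive. The resulting formulas thus make $x_n$ a real-analytic function of $\Delta t\in[0,\infty)$, equal to $x_0$ at $\Delta t=0$.

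The vector $\phi_S$ is also analytic, since it belongs to a simple eigenvalue of $M_S'/\Delta t$, and it equals $v$ at $\Delta t=0$. So $\phi_S^\top x_n'$ and $e_d^\top x_n$ are analytic and nonzero at $0$, and they have countably many zeros. We exclude these zeros for all of the countably many choices. Along every run we then have
$$\phi_S^\top x_n'\ne0,\qquad e_d^\top x_n\ne0\qquad\text{for all }n\text{ and }S.\tag{3.7}$$

*Step 2: entering the cone.* For $S\subset[d-1]$, symmetry gives $\phi_S=c_1\mathbf 1_S+c_2v$, with $c_1,c_2$ independent of $S$. If $c_1$ were zero, $v$ would be an eigenvector of $\tilde H_S$. But $\tilde H_Sv$ is a nonzero multiple of the vector $h$ in the proof of Lemma 3.1, which is not parallel to $v$. Hence $c_1\ne0$.

Differences of the $\phi_S$ therefore span $v^\perp$, and the $\phi_S$ span $\mathbb R^{d-1}$. By compactness there is a $c>0$ such that each $x'\ne0$ has an index set $S(x')$ with $|\phi_{S(x')}^\top x'|\ge c\|x'\|$.

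Choose $J$ with $5^{-J}\le c/4$, and consider $J$ consecutive steps from $x'$ that use $S(x')$ and have $\alpha_n\ge\alpha_*$. By (3.6), the component orthogonal to $\phi_{S(x')}$ ends up at most one quarter of the component along it. The resulting vector is nonzero and lies in $\mathcal K$.

*Step 3: the limiting step size.* If $\theta_n\not\to0$, the limit superior is at least $1$. Suppose that $\theta_n\to0$. Then $u_n\to0$, $g_n^2\to\delta$, and $r_n$ converges, so $\alpha_n$ has a limit $\alpha_\infty$. We show that $\alpha_\infty>\alpha_*$ has probability zero on this event.

If only finitely many index sets are drawn, then $S_n$ is eventually a fixed set $S$. When $\alpha_\infty>\alpha_*$, (3.6) and (3.7) give $|\phi_S^\top x_n'|\to\infty$, a contradiction.

If infinitely many are drawn, let $T_1=0$, and let $T_{i+1}$ be the first drawing time that is at least $T_i+J$. Given the past, all draws in $[T_i,T_i+J)$ equal $S(x'_{T_i})$ with probability at least $\binom dm^{-J}$. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often. When $\alpha_\infty>\alpha_*$, a late occurrence puts $x_n'$ into $\mathcal K\setminus\{0\}$. Lemma 3.2 then gives $\|x_n'\|\to\infty$, again a contradiction.

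Thus $\alpha_\infty\le\alpha_*$. The last coordinate of $x_n$ is nonzero by (3.7), and step $n$ multiplies it by a number in $[1-\alpha_n\Delta t\mu,1]$. Since $\alpha_*\Delta t\mu=12\mu/\lambda<1$, the claim follows. ∎

## 4. Convergence analysis

We now show that Corollary 3.5 is sharp for $\delta\ge8\varepsilon$, and that smaller shifts allow faster convergence. In this section $f$ is any function of the form (2.5), and $w_n=f(\theta_n)-f_*$. We fix
$$1\le\Lambda\le\sqrt{d/m},\qquad \Delta t=\frac{\Lambda^2m}{8\beta d},\qquad \ell=\frac{\Lambda^2}{9\chi},\tag{4.1}$$
and assume that $S_0,\dots,S_{N-1}$ are good. The Hessian behind $\tilde H_n$ may be evaluated at any point, so the results also apply to AN-RSAV.

### 4.1. Two lemmas

The choice of $y$ in the first proof follows the structural argument of [8, 12]. The case $\Lambda=1$ is essentially Gittens's error bound, and the scale $\sqrt{d/m}$ agrees with [11].

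**Lemma 4.1.** *For $n<N$,*
$$2\ell w_n\le P_n\le2\Lambda w_n,\qquad w_{n+1}\le w_n-\alpha_nP_n+\tfrac\Lambda2\alpha_n^2P_n.\tag{4.2}$$

*Proof.* Let $B=\tilde H_n+I/\Delta t$ and $R=2d/m$. Write the Hessian behind $\tilde H_n$ as $H_1+H_2$, where $\mu I\preceq H_2\preceq\beta I$.

Given $x$, set $y=I_SU(U^\top I_SU)^{-1}U^\top x$ with $S=S_n$. Then $H_1y=H_1x$, and $\|y\|^2\le R\|x\|^2$ by (2.7). Inserting $y/\Lambda$ in (2.1) gives
$$\Lambda\,x^\top\tilde H_nx\ge\Bigl(2-\frac1\Lambda\Bigr)x^\top H_1x+2x^\top H_2y-\frac{y^\top H_2y}\Lambda\ge x^\top H_1x-\beta\Bigl(2\sqrt R+\frac R\Lambda\Bigr)\|x\|^2 .$$
Since $1\le\sqrt R\le R/\Lambda$, we obtain
$$H_1+\beta I\preceq\Lambda\tilde H_n+\frac{4\beta R}\Lambda I=\Lambda B .$$

In the other direction, $\beta\Delta t\le1/8$ gives
$$B\preceq H_1+(\beta+1/\Delta t)I\preceq\ell^{-1}(H_1+\mu I).$$
Hence $\ell B\preceq\nabla^2f\preceq\Lambda B$ everywhere. The step (2.2) equals $-\alpha_nB^{-1}\nabla f(\theta_n)$, and $P_n=\nabla f(\theta_n)^\top B^{-1}\nabla f(\theta_n)$. So (4.2) consists of the usual smoothness and strong convexity inequalities in the $B$-norm. ∎

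**Lemma 4.2.** *If $1-\eta\le1/(2\Lambda)$, then $\tau_n\ge1/\Lambda$ for all $n\le N$.*

*Proof.* Put $t=1/\Lambda$. We have $\tau_0=1\ge t$. Suppose that $\tau_n\ge t$. By (4.2) and $P_n=2u_ng_n^2$,
$$r_n^2-(1-\eta)\alpha_n^2P_n-t^2g_{n+1}^2\ge g_n^2\bigl[\tau_n^2-t^2-2u_n\alpha_nt(\alpha_n-t)\bigr].$$
Since $u_n\alpha_n\le\tau_n$, $\alpha_n\le\tau_n$ and $t\le\tau_n\le1$,
$$2u_n\alpha_nt(\alpha_n-t)\le2\tau_nt(\tau_n-t)\le(\tau_n+t)(\tau_n-t).$$
The bracket is therefore nonnegative. Both entries of the minimum in (2.3) are then at least $t^2g_{n+1}^2$, so $\tau_{n+1}\ge t$. ∎

### 4.2. Upper bounds

**Theorem 4.3.** *Assume (2.5), (4.1), and that $S_0,\dots,S_{N-1}$ are good.*

*(i) If $\Lambda=1$ and $\eta\ge1/2$, then for every $\delta>0$,*
$$w_{n+1}\le\Bigl(1-\frac1{12\chi}\Bigr)w_n\qquad(n<N).$$

*(ii) If $\eta=1-1/(2\Lambda)$, then*
$$w_N\le2\Lambda^2\max\{\delta,\ q^Nw_0\},\qquad q=1-\frac1{18\chi/\Lambda+3\Lambda^2}.$$

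*Proof of (i).* Lemma 4.2 gives $\tau_n=1$, and (4.2) gives $u_n\le1$. Thus $\alpha_n\in[1/2,1]$, and
$$w_{n+1}\le w_n-\tfrac38P_n\le\bigl(1-\tfrac34\ell\bigr)w_n .$$

*Proof of (ii).* If $w_j\le\delta$ for some $j\le N$, then $r_N^2\le r_j^2\le g_j^2\le2\delta$.

Otherwise (4.2) gives $\ell/2\le u_j\le\Lambda$ for all $j<N$. Hence
$$\frac{(1+u_j)^2}{u_j}\le\frac2\ell+3\Lambda .$$
By (2.3), $r_{j+1}^2\le qr_j^2$, and so $r_N^2\le q^N(w_0+\delta)\le2q^Nw_0$.

In both cases, Lemma 4.2 gives $w_N\le g_N^2\le\Lambda^2r_N^2$. ∎

**Corollary 4.4.** *Let $f$ have the form (2.5), let $w_0\le F$ and $0<\varepsilon<F$, and suppose that the index sets used are good.*

*(a) For every shift, the parameters of Theorem 4.3(i) give $w_N\le\varepsilon$ once $N\ge12\chi\log(F/\varepsilon)$.*

*(b) If $\delta\le\varepsilon/2$, take $\Lambda=\min\{(\varepsilon/(2\delta))^{1/2},(d/m)^{1/2},\chi^{1/3}\}$. The parameters of Theorem 4.3(ii) give $w_N\le\varepsilon$ once*
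$$N\ge\frac{21\chi}\Lambda\log\frac{2\Lambda^2F}\varepsilon .$$

*Proof.* Part (a) is immediate. For (b), use $2\Lambda^2\delta\le\varepsilon$ and $\Lambda^2\le\chi/\Lambda$. ∎

### 4.3. Remarks

For $\delta\ge8\varepsilon$ and $2\le m\le d/600$, Corollaries 3.5(a) and 4.4(a) match up to an absolute constant. N-RSAV evaluates $m$ Hessian columns per step. Its worst-case total is therefore $\Theta(\frac\beta\mu d\log\frac F\varepsilon)$ columns, whatever the value of $m$.

This bears on the suggestion in [1] to choose $m$ by rank estimation. Our examples have only one outlier, yet the iteration count continues to scale like $1/m$ up to $m=d/600$.

Corollary 4.4(b) requires an accurate lower estimate of $f_*$, which is available when the optimal loss is known to be zero. In this respect the damping factor $1/(1+u_n)$ resembles Polyak's step size [13]. If $\beta/\mu\ge\sqrt{d/m}$ and $\delta\le\varepsilon m/(2d)$, the iteration count is of order $(\beta/\mu)\sqrt{d/m}$, up to the logarithm.

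## 5. Conclusion

On the class (2.5), with good index sets and $d\ge600m$, the uniform contraction factor of N-RSAV can be improved from that of gradient descent to $1-\Theta(\mu m/(\beta d))$, and no further. For a prescribed absolute accuracy of the last iterate, the same barrier holds when $\delta\ge8\varepsilon$. It can be broken when $\delta\ll\varepsilon$, so the shift $C$ affects the order of the complexity.

The analysis has three limitations. First, for small shifts and $d/m$ large relative to $(\varepsilon/\delta)^2$, we locate the best speed-up only between $(\varepsilon/\delta)^{1/2}$, up to a logarithm, and $(\varepsilon/\delta)^2$. Second, we do not claim that the bounds of Theorems 3.6 and 3.7 are optimal in all parameters. Third, the constants have not been optimized, and the ratio $d/m$ required by the lower bounds exceeds those in the experiments of [1].
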